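# Learning the Invariant Subspace from a Few Environments: Exact Statistical and Computational Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor can be protected from hidden confounding by discarding the directions along which the covariates shift. We ask when those directions can be learned from noisy data, and when they can be learned efficiently. We observe the linear structural causal model of Dharmakeerthi, Hur and Liang in any fixed number of unlabeled environments, with a confounder of growing dimension. For a broad class of random shifts, we find both thresholds exactly. The statistical threshold is attained by a harmonically weighted version of their stability penalty. The computational threshold is attained by a non-backtracking spectral method, and below it we rule out polynomials of degree up to a constant times the confounder's dimension. The thresholds always agree for one shifted environment, but they can differ for two. For independent Gaussian shifts they are given by the growth constants of semi-meanders and meanders, which we prove differ for four or more environments.

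## 1 Introduction

When an unobserved confounder changes between environments, the best predictor changes with it. Dharmakeerthi, Hur and Liang [12] show that regression on the subspace untouched by the confounder avoids this concept shift. They search for that subspace on the Stiefel manifold, using the penalty $\|V^\top(\Sigma_{\mathcal T}-\Sigma_{\mathcal S})V\|_F^2$. Their alignment guarantee uses the exact covariances of one source and one target. Two questions arise once covariances are estimated and further environments are available.

**Statistical Feasibility.** A shift that is too weak to see in any one environment may become visible when several are pooled. Averaging can fail because the shifts may cancel. How strong must they be, taken together, for any method to learn something about the subspace?

**Computational Feasibility.** Objectives that enforce invariance are non-convex. Is that a defect of particular objectives, or is there a regime where the subspace is learnable but efficient methods cannot find it?

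**This Paper.** We answer both questions with exact constants, measuring computational hardness by polynomial degree. Let $A_1,\dots,A_m$ be the normalized shifts of the confounder's covariance, and let $(A'_1,\dots,A'_m)$ be an independent copy of this tuple. The two thresholds are

$$\text{statistical: }\ \Big\|\sum_e A_e\otimes A_e\Big\|=1,\qquad\quad \text{computational: }\ \Big\|\sum_e A_e\otimes A'_e\Big\|=1 .$$

An unrestricted search reaches the same threshold as an oracle that knows the shifts. A low-degree method pays for not knowing them, but only when they fail to commute.

### 1.1 A Structural Causal Model with Several Environments

We start from the model of [12]:

$$Y=\langle\beta^\star,X\rangle+\langle\gamma,E\rangle+U,\qquad X=\Theta Z+\Delta E+W .$$

The invariant variable $Z\in\mathbb R^k$, the confounder $E\in\mathbb R^r$ and the noises $U,W$ are independent centered Gaussians, with $W$ isotropic. We take $k+r=d$ and $[\Theta,\Delta]$ orthogonal. Only $\Lambda=\mathrm{Cov}(E)$ depends on the environment.

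The source is labeled and well sampled. We treat its regression vector $\beta_{\mathcal S}$ as known and take its covariance to be $I_d$. The invariant predictor of [12] is then

$$\beta^\Theta=\Theta\Theta^\top\beta^\star=(I-P)\beta_{\mathcal S},\qquad P:=\Delta\Delta^\top .$$

Each of $m$ further environments supplies $n$ unlabeled points. Write $\Lambda_e-\Lambda_{\mathcal S}=\sqrt{d/n}\,A_e$, the scale at which a shift competes with sampling error. As $n\to\infty$, the matrices $\sqrt{n/d}\,(\widehat\Sigma_e-I)$ converge to the following model. Appendix B returns to actual samples.

**Definition 1 (Model).** We observe $D=(D_1,\dots,D_m)$, where

$$D_e=\Delta A_e\Delta^\top+G_e .$$

Here $\Delta$ is uniform on $\mathrm{St}(d,r)$, the $G_e$ are independent $\mathrm{GOE}(d)$ matrices, and the $A_e$ are symmetric $r\times r$ matrices. The objects $\Delta$, $A$ and $G$ are independent and unobserved. The error of a matrix-valued estimator $F$ is

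$$\mathrm{Err}(F):=r^{-1}\,\mathbb E\|F(D)-P\|_F^2 .$$

The zero estimator has error $1$. A sequence of estimators achieves *weak recovery* if $\limsup\mathrm{Err}(F)<1$.

### 1.2 A Motivating Example

Suppose each environment perturbs the confounder's covariance in an independent random way: $\Lambda_e-\Lambda_{\mathcal S}=\varepsilon\Gamma_e$ with $\Gamma_e\sim\mathrm{GOE}(r)$. Expressed as samples per environment, our thresholds are

$$n_{\rm stat}=\frac{d}{\varepsilon^2\bar R(m)},\qquad n_{\rm comp}=\frac{d}{\varepsilon^2R(m)} .$$

The constants $\bar R(m)$ and $R(m)$ come from the combinatorics of polymer folding [13]. They are the growth rates of semi-meanders and meanders, with weight $m$ per loop. Both equal $4$ when $m=1$. In general $\bar R(m)>m+1$, whereas $R(m)\le2\sqrt m+2$. Unrestricted search therefore benefits from every environment, while low-degree methods benefit only from the square root of their number.

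**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathrm{Tr}$ for the trace, and $\mathrm{tr}$ for the normalized trace. Matrices carry the Frobenius inner product, and $\mathrm{St}(d,r)=\{V\in\mathbb R^{d\times r}:V^\top V=I\}$. A $\mathrm{GOE}(d)$ matrix is symmetric with density proportional to $\exp(-d\|G\|_F^2/4)$. For a word $w=e_1\cdots e_N$ in the alphabet $[m]$, put $|w|=N$ and $w(A)=A_{e_1}\cdots A_{e_N}$. "W.h.p." means with probability tending to one. Constants $c,C>0$ never depend on $d$ or $r$.

### 1.3 Organization and Contribution

Section 2 relates subspace error to prediction and defines two measures of shift strength, $\varrho_{\rm comp}\le\varrho_{\rm stat}$. Section 3 introduces two estimators, neither of which uses the shift matrices. Section 4 establishes the following phase diagram.

| Regime | Weak recovery |
|---|---|
| $\varrho_{\rm stat}<1$ | Impossible, even if the shifts are revealed |
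| $\varrho_{\rm comp}<1<\varrho_{\rm stat}$ | Achieved by a weighted Stiefel program, but by no polynomial of degree at most $cr$ |
| $\varrho_{\rm comp}>1$ | Achieved by a constant number of matrix products and eigendecompositions |

Section 5 studies when the middle regime exists. It never exists in the two-domain setting of [12], and one more environment can create it. Appendix A reviews earlier work, Appendix B discusses scope, and Appendix C contains all proofs.

## 2 Two Measures of Shift Strength

### 2.1 From the Subspace to the Predictor

Weak recovery is what is needed to remove a constant fraction of the squared distance between the source regression and the invariant predictor.

**Proposition 1 (Prediction and Recovery).** *Let $\beta_{\mathcal S}\sim N(0,I_d/r)$ be independent of $(\Delta,A,G)$, so that $\mathbb E\|\beta_{\mathcal S}-\beta^\Theta\|^2=1$. Then*

$$\inf_{\hat\beta}\mathbb E\|\hat\beta(D,\beta_{\mathcal S})-\beta^\Theta\|^2=\inf_F\mathrm{Err}(F).$$

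*The equality also holds if both infima are restricted to polynomials of degree at most $L$ in $D$.*

### 2.2 Random Shifts and Their Limits

**Assumption 1 (Dimensions).** The number $m$ is fixed, $r\to\infty$, and $r/d\to0$.

**Assumption 2 (Random Shifts).** We have $A_e=p_e(\Gamma_1,\dots,\Gamma_b)$, where the $\Gamma_i$ are independent $\mathrm{GOE}(r)$ matrices and the $p_e$ are fixed self-adjoint noncommutative polynomials with real coefficients.

The shifts may be definite or indefinite, correlated or independent, and of unequal sizes.

To describe their limit, take the Hilbert space with an orthonormal basis $(\mathbf e_w)$ indexed by words. Define $l_i\mathbf e_w=\mathbf e_{iw}$ and $s_i=l_i+l_i^*$. The $s_i$ form a free semicircular family, and $\varphi(y)=\langle\mathbf e_\emptyset,y\mathbf e_\emptyset\rangle$ is a faithful trace on the algebra $C^*(s)$ they generate. Put

$$a_e=p_e(s),\qquad \mathsf T(y)=\sum_ea_eya_e,\qquad \mathsf K=\sum_ea_e\otimes a_e .$$

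Consider the two sequences

$$\sigma_N=\sum_{|w|=N}\varphi\big(w(a)w(a)^*\big)=\varphi(\mathsf T^N1),\qquad \mu_N=\sum_{|w|=N}\varphi\big(w(a)\big)^2=(\varphi\otimes\varphi)(\mathsf K^N).$$

Each is the moment sequence of a compactly supported probability measure, because $\mathsf K$ is self-adjoint and $\mathsf T$ is self-adjoint on $L^2(\varphi)$.

**Definition 2 (Shift Strengths).** Set $\varrho_{\rm stat}=\lim_N\sigma_{2N}^{1/(2N)}$ and $\varrho_{\rm comp}=\lim_N\mu_{2N}^{1/(2N)}=\|\mathsf K\|$.

Cauchy–Schwarz gives $\varrho_{\rm comp}\le\varrho_{\rm stat}$. All the moments are nonnegative, so $\int e^{tx}\ge\int\cosh(tx)$ for $t>0$ under either measure. Hence each strength is the *right endpoint* of the corresponding support.

At finite size, let $T_A(\Xi)=\sum_eA_e\Xi A_e$ act on $\mathbb R^{r\times r}$. Its matrix is $\sum_eA_e\otimes A_e$. Let $K=\sum_eA_e\otimes A'_e$, where $A'$ is an independent copy of $A$.

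**Proposition 2 (Same Copy and Independent Copy).** *Under Assumption 2, as $r\to\infty$:*

1. *$\|T_A\|\to\varrho_{\rm stat}$ in probability.*
2. *$\|K\|\to\varrho_{\rm comp}$ in probability. For each $\rho>\varrho_{\rm comp}$ there is $c>0$ such that $\mathbb E\|K\|^q\le\rho^q$ for all large $r$ and all $1\le q\le cr$.*

## 3 Methodology: Weighted Stability and Non-Backtracking Products

### 3.1 A Weighted Program on the Stiefel Manifold

Summed over environments, the penalty of [12] is $\sum_e\sum_{i,j}(V^\top D_eV)_{ij}^2$. We look for the confounded directions, so we maximize it. We also give each direction a learned weight, and weight each pair in proportion to the harmonic mean:

$$(\hat V,\hat q)\in\operatorname*{argmax}_{V\in\mathrm{St}(d,r),\ q\in[0,1]^r}\ \sum_{e}\sum_{i,j}\frac{q_iq_j}{2(q_i+q_j)}(V^\top D_eV)_{ij}^2-\sum_iq_i .\tag{1}$$

Here $0/0=0$. The program has no tuning parameter. Its weights arise by maximizing out a guess $B=(B_1,\dots,B_m)$ of the shifts. For $M\in\mathbb R^{d\times r}$ and symmetric $r\times r$ matrices $B_e$, define

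$$J_D(M,B)=\sum_e\mathrm{Tr}(M^\top D_eMB_e)-\sum_e\|MB_e\|_F^2-\|M\|_F^2 .$$

**Proposition 3 (Variational Form).** *The value of (1) is the maximum of $J_D(M,B)$ over $\|M\|\le1$ and all $B$. For every solution of (1), this maximum is attained at $\hat M=\hat V\,\mathrm{diag}(\hat q)^{1/2}$ and some $\hat B$ with $\|\hat B_e\|\le\|D_e\|/2$.*

### 3.2 An Efficient Spectral Method

Define the non-backtracking polynomials by

$$\mathsf U_\emptyset=1,\qquad \mathsf U_{ew}(x)=x_e\mathsf U_w(x)-\mathbf 1\{w=ew'\}\,\mathsf U_{w'}(x).\tag{2}$$

The last term appears only when $w$ begins with $e$. These polynomials satisfy $\mathsf U_w(s)\mathbf e_\emptyset=\mathbf e_w$, so they are orthonormal under $\varphi$.

**Algorithm 1** (input: $D$ and an even integer $N$).

1. Compute $\mathsf U_w(D)$ for every word of length $N$.
2. For each $z$ in a fixed finite $\frac12$-net of the unit sphere of $\mathbb R^{m^N}$, let $H_z(D)$ be the symmetric part of $\sum_wz_w\mathsf U_w(D)$.
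3. Return $F=\sum_z\big(H_z(D)-(N+2)I\big)_+$, where $(\cdot)_+$ sets negative eigenvalues to zero.

## 4 Theory: Statistical and Computational Thresholds

Assumptions 1 and 2 hold throughout this section.

### 4.1 When the Subspace Can Be Learned

**Theorem 1 (Statistical Threshold).**

1. *If $\varrho_{\rm stat}<1$, then $\inf_F\mathrm{Err}(F)\to1$, even if $F$ is also given $A$.*
2. *If $\varrho_{\rm stat}>1$, there is $c>0$ such that w.h.p. every solution of (1) satisfies $\|\Delta^\top\hat V\|_F^2\ge cr$. In particular, $c\hat V\hat V^\top$ achieves weak recovery.*

**Remark.** The first part does not need random shifts. For every deterministic $A$ with $\|T_A\|\le\theta<1$, the proof gives $\mathrm{Err}(F)\ge1-C_\theta r/d$ for large $d$.

### 4.2 When It Can Be Learned Efficiently

**Theorem 2 (Computational Threshold).**

1. *If $\varrho_{\rm comp}<1$, there are $c,C>0$ such that, for large $d$, every $F$ whose entries are polynomials of degree at most $cr$ in the entries of $D$ satisfies*
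$$\mathrm{Err}(F)\ge1-Cr/d .$$
2. *If $\varrho_{\rm comp}>1$ and $N$ is a sufficiently large fixed even integer, there is $c>0$ such that the output of Algorithm 1, rescaled to Frobenius norm $c\sqrt r$ when nonzero, achieves weak recovery.*

**Remark.** The constant estimator $(r/d)I$ has error $1-r/d$, so the first bound has the best possible order. Failure at degree much larger than $\log d$ is standard evidence against polynomial-time estimation [25, 27]. Our bound reaches that range whenever $r\gg\log d$.

## 5 Examples: When the Thresholds Differ

Both strengths are quadratic in the size of the shifts. Whenever they differ, rescaling the shifts therefore produces the middle regime.

The meander polynomial is $\sum_{\pi,\pi'}m^{\mathrm{loops}(\pi,\pi')}$. The sum runs over pairs of noncrossing pairings of $2N$ points, and loops are counted in the union of the two pairings. The semi-meander polynomial is the same sum with $\pi'$ fixed to be the fully nested pairing. Their exponential growth is $R(m)^{2N}$ and $\bar R(m)^N$, respectively [13].

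**Theorem 3 (Onset of the Gap).**

1. *If the $a_e$ commute, and in particular if $m=1$, then $\varrho_{\rm stat}=\varrho_{\rm comp}=\|\sum_ea_e^2\|$.*
2. *For $m=2$, some shifts satisfying Assumption 2 have $\varrho_{\rm comp}<\varrho_{\rm stat}$.*
3. *If $A_e=\sqrt\lambda\,\Gamma_e$, then $\varrho_{\rm stat}=\lambda\bar R(m)$ and $\varrho_{\rm comp}=\lambda R(m)$. Moreover, $\bar R(m)>m+1$, $R(m)\le2\sqrt m+2$, and*
$$R(m)<\bar R(m)\qquad\text{for every }m\ge4 .$$

**Remark.** Numerical work in [13] predicted that $R$ and $\bar R$ separate near loop weight $2$, in what is called the winding transition. At integer weights, Theorems 1–3 identify that separation with a statistical–computational gap. We do not settle $m=2$ or $m=3$ for independent Gaussian shifts.

**Remark.** Requiring each environment's confounder covariance to dominate that of the source, as in [12], does not remove the gap. For $a_e=3+s_e\succ0$, we have $\varrho_{\rm stat}\ge\sigma_1=10m$. The triangle inequality gives $\varrho_{\rm comp}\le9m+14\sqrt m+2$, which is smaller for large $m$.

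## 6 Conclusion

For any fixed number of environments, we located the point where the confounded subspace becomes learnable and the point where low-degree hardness gives way to an efficient algorithm. A reweighted stability penalty reaches the first, and non-backtracking products reach the second. The two coincide for a single source and target, so the gap cannot be seen in the usual two-domain analysis. The optimal error above each threshold remains open, as does the value of labels in the additional environments.

# Supplementary Material

## A Related Literature

Recovering an invariant subspace from changing moments goes back at least to stationary subspace analysis [9]. The number of environments needed for identification is studied in [3, 16, 28], and [30] considers statistical and computational limits for removing spurious correlations. Definition 1 is also an instance of the common subspace model, whose statistical and computational regimes are studied by Agterberg [2]. Our concern is the exact location of the two transitions for a fixed number of environments. There they differ by a constant factor, which an analysis of rates cannot detect.

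For one matrix, our threshold is the Wigner version of the transition in [4]. Sharp low-degree results for a single spiked matrix of growing rank appear in [27]; see also [20]. For several matrices with fixed rank and known couplings, information-theoretic limits are given in [23]. Sharp spectral thresholds for multi-view models are given in [29], which finds no gap for several natural priors. The condition $\|T_A\|=1$ is the natural stability threshold when the couplings are known. What we add is its attainment with unknown shifts of growing dimension, and the existence of a second threshold. To our knowledge, neither the formula for $\varrho_{\rm comp}$ as a computational threshold nor the role of meanders in estimation has appeared before.

Several ingredients are borrowed.

- The impossibility proof is a second-moment argument in the style of [5].
- The form $J_D$ is a matrix version of the Bethe Hessian [24], and its sign under pure noise is related to Lehner's formula [19]. Non-backtracking spectral methods were developed in [17].
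- The use of cumulants for low-degree estimation comes from [25], and invariant theory is used for related purposes in [18].
- The independent-copy tensor model was introduced by Hayes [14], and we rely on its strong convergence as proved in [10].
- Meander and semi-meander polynomials are known to be moments of free operators; see [21].
- The example in Theorem 3(2) is motivated by Connes's characterization of amenability [11], which compares left–right multiplication with the spatial tensor product.

## B Discussion

### B.1 Actual Samples

When $n/d^3\to\infty$, a standardized Wishart matrix approaches $\mathrm{GOE}(d)$ in total variation [8]. For bounded $A_e$, conjugating the GOE by $\Sigma_e^{1/2}$ changes its law by a Kullback–Leibler divergence of order $rd^2/n$. Theorem 1 and Theorem 2(2) concern bounded losses, so they carry over to Gaussian samples in this regime, after discarding the negligible event that some $\|A_e\|$ is large. We do not treat $n$ proportional to $d$.

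### B.2 Scope of the Lower Bound

Theorem 2(1) is an unconditional statement about polynomials in the model of Definition 1. It is not a proof of hardness for all polynomial-time algorithms, and low-degree predictions have exceptions [15]. If the prediction is correct here, then (1) cannot be solved in polynomial time in the middle regime when $r$ is a power of $d$.

## C Technical Proofs

### C.1 Tools

In (T1)–(T3), $G$ denotes a fixed number of independent $\mathrm{GOE}(d)$ matrices.

**(T1) Gaussian concentration.** If $f$ is $\ell$-Lipschitz in Frobenius norm, then $\Pr(f(G)>\mathrm{med}f+t)\le e^{-dt^2/(4\ell^2)}$. In particular, $(\mathbb E\|G_1\|^q)^{1/q}\le2+o(1)+C\sqrt{q/d}$.

**(T2) Strong convergence** (Voiculescu; Haagerup–Thorbjørnsen; [26]). For each fixed polynomial $p$, we have $\mathrm{tr}\,p(G)\to\varphi(p(s))$ and $\|p(G)\|\to\|p(s)\|$ in probability.

**(T3) Operator coefficients** [10, Theorem 1.1 and Corollary 1.2]. Let $\epsilon\in(0,1]$, and let $Q\neq0$ be a polynomial with matrix coefficients of size at most $e^{cd\epsilon^2}$. Then
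$$\Pr\big(\|Q(G)\|\ge(1+\epsilon)\|Q(s)\|\big)\le\frac{d}{c\epsilon}e^{-cd\epsilon^2},$$
where $c$ depends only on the degree and the number of matrices. If instead $Q$ is fixed with coefficients in an exact $C^*$-algebra, such as $C^*(s)$, then $\|Q(G)\|\to\|Q(s)\|$ in the spatial tensor norm.

**(T4) The Haagerup–Bożejko inequality** (see [6]). We have $\|\sum_{|w|=N}z_w\mathsf U_w(s)\|\le(N+1)\|z\|$. Hence a polynomial $y$ of degree at most $\ell$ in $s$ satisfies $\|y\|\le(\ell+1)^{3/2}\varphi(y^*y)^{1/2}$.

**(T5) The tree formula** [1, 7]. Let $f_0,\dots,f_j$ be polynomials in a centered Gaussian vector $g$ with covariance $\Sigma$. Their joint cumulant is
$$\kappa(f_0,\dots,f_j)=\sum_{\mathcal G}\int_{[0,1]^{\mathcal G}}\mathbb E_u\Big[\prod_{\{i,i'\}\in\mathcal G}(\nabla_i^\top\Sigma\nabla_{i'})\prod_{i=0}^jf_i(g^{(i)})\Big]du .$$
The sum is over trees on $\{0,\dots,j\}$. Under $\mathbb E_u$, the $g^{(i)}$ are jointly Gaussian copies of $g$. The cross-covariance of two copies is $\Sigma$ times the smallest value of $u$ on the path between them.

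### C.2 Proofs in Section 2

**Proof of Proposition 1.** The predictor $(I-F(D))\beta_{\mathcal S}$ has loss $\mathrm{Err}(F)$. Conversely, write $\hat\beta=\beta_{\mathcal S}-f$ and set $F(D)=r\,\mathbb E[f\beta_{\mathcal S}^\top\mid D]$. Given $(D,P)$, the vector $F\beta_{\mathcal S}$ is the orthogonal projection of $f$ onto linear functions of $\beta_{\mathcal S}$. Thus
$$\mathbb E\|f-P\beta_{\mathcal S}\|^2\ge\mathbb E\|(F-P)\beta_{\mathcal S}\|^2=\mathrm{Err}(F).$$
Neither construction increases the degree in $D$. ∎

**Proof of Proposition 2.** The lower bounds on both limits follow from $\|T_A\|^{2N}\ge\mathrm{tr}\,T_A^{2N}(I)\to\sigma_{2N}$ and $\|K\|^{2N}\ge\mathrm{tr}\,K^{2N}\to\mu_{2N}$.

*Part 1.* Factoring the sum as a block row times a block column gives
$$\|T_A^N(\Xi)\|=\Big\|\sum_{|w|=N}w(A)\,\Xi\,w(A)^\top\Big\|\le\|T_A^N(I)\|\,\|\Xi\| .$$
Apply this to an extreme eigenvector of the self-adjoint map $T_A$ to get $\|T_A\|^N\le\|T_A^N(I)\|$. By (T2) and (T4),
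$$\|T_A^N(I)\|\to\|\mathsf T^N1\|\le CN^{3/2}\sigma_{2N}^{1/2}\le CN^{3/2}\varrho_{\rm stat}^N .$$
Take $N$th roots and let $N\to\infty$.

*Part 2.* Conditionally on $A$, the first statement of (T3) gives $\|K\|\le(1+\epsilon)\|\sum_eA_e\otimes a_e\|$ w.h.p. The second gives $\|\sum_eA_e\otimes a_e\|\to\|\mathsf K\|$. This proves convergence.

Fix $\rho_1\in(\varrho_{\rm comp},\rho)$. Clip the eigenvalues of every underlying GOE matrix to $[-3,3]$, an operation that is $1$-Lipschitz in Frobenius norm. This turns $\|K\|$ into a $C$-Lipschitz function and changes it with probability at most $Ce^{-c_1r}$. By (T1), $\Pr(\|K\|>\rho_1)\le Ce^{-c_2r}$.

Also by (T1), $\mathbb E\|K\|^{2q}\le C^{2q}$ for $q\le r$. Cauchy–Schwarz now gives
$$\mathbb E\|K\|^q\le\rho_1^q+C^{q+1}e^{-c_2r/2}.$$
For $q=cr$ with $c$ small, this is at most $\rho^q$ when $r$ is large. Smaller $q$ follow from monotonicity of $L^q$ norms. ∎

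Testing $T_A$ on $y(\Gamma)$ and passing to the limit gives a consequence used later:
$$\varphi\big(y^*\,\mathsf Ty\big)\le\varrho_{\rm stat}\,\varphi(y^*y)\tag{3}$$
for all real polynomials $y$ in $s$, and for their norm limits.

### C.3 Proofs in Section 3

**Proof of Proposition 3.** For orthogonal $Q$, the substitution $(M,B_e)\mapsto(MQ,Q^\top B_eQ)$ preserves $J_D$. By the singular value decomposition, we may therefore take $M=V\mathrm{diag}(q)^{1/2}$. Then
$$J_D=\sum_{e,i,j}\Big(\sqrt{q_iq_j}\,(V^\top D_eV)_{ij}(B_e)_{ij}-\frac{q_i+q_j}2(B_e)_{ij}^2\Big)-\sum_iq_i .$$
This is maximized by $(B_e)_{ij}=\frac{\sqrt{q_iq_j}}{q_i+q_j}(V^\top D_eV)_{ij}$, and the resulting value is the objective in (1).

The matrix with entries $\frac{\sqrt{q_iq_j}}{q_i+q_j}=\int_0^\infty\sqrt{q_i}e^{-tq_i}\sqrt{q_j}e^{-tq_j}dt$ is positive semidefinite with diagonal at most $1/2$. Schur's bound for entrywise products gives $\|B_e\|\le\|D_e\|/2$. ∎

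### C.4 Proofs in Section 4

For $r\times r$ matrices, write $\approx$ when their difference has Frobenius norm $o_P(\sqrt r)$. This relation is preserved under multiplication by matrices of bounded norm, and it implies that traces agree up to $o_P(r)$. By (T2), every fixed polynomial in $A$, $G$ or $D$ has bounded norm w.h.p.

**Lemma 1.** *For each fixed real polynomial $p$ and word $w$,*
$$\Delta^\top p(G)\Delta\approx\varphi(p(s))I,\qquad \Delta^\top\mathsf U_w(D)\Delta\approx w(A),\qquad \mathrm{rank}\big(\mathsf U_w(D)-\mathsf U_w(G)\big)\le|w|\,r .$$

**Proof.** For a fixed traceless matrix $S$, each entry of $\Delta^\top S\Delta$ has second moment at most $C\|S\|^2/d$. Thus $\mathbb E\|\Delta^\top S\Delta\|_F^2\le C\|S\|^2r^2/d$. Apply this conditionally on $G$ with $S=p(G)-\mathrm{tr}(p(G))I$, and use (T2). This gives the first claim.

Let $y_e$ be noncommuting formal variables that commute with matrices, and let $y_w$ be their product along $w$. Recursion (2) says that
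$$\sum_wy_w\mathsf U_w(x)=\Big(1-\sum_ey_ex_e+\sum_ey_e^2\Big)^{-1}.$$
The resolvent identity therefore gives
$$\mathsf U_w(D)=\mathsf U_w(G)+\sum_{w=uev}\mathsf U_u(G)\,\Delta A_e\Delta^\top\,\mathsf U_v(D).$$
The rank bound follows. Since $\varphi(\mathsf U_u(s))=0$ for $u\ne\emptyset$, compressing by $\Delta$ gives $\Delta^\top\mathsf U_{ev}(D)\Delta\approx A_e\Delta^\top\mathsf U_v(D)\Delta$. Induction finishes the proof. ∎

**Lemma 2.** *For every constant $b_0$, the maximum of $J_G(M,B)$ over $\|M\|\le1$ and $\|B_e\|\le b_0$ is $o_P(r)$.*

**Proof.** Fix $B$. After vectorizing $M$, we have $-J_G(M,B)=\langle M,\mathcal H_B(G)M\rangle$, where
$$\mathcal H_B(x)=\Big(I+\sum_eB_e^2\Big)\otimes1-\sum_eB_e\otimes x_e .$$
Since $l_e^*l_f=\mathbf 1\{e=f\}$,
$$\mathcal H_B(s)=\Big(1-\sum_eB_e\otimes l_e\Big)^*\Big(1-\sum_eB_e\otimes l_e\Big)\succeq0 .$$
Choose $C_0$ larger than $\|\mathcal H_B(s)\|$ for all admissible $B$, and apply (T3) to $C_0-\mathcal H_B$. For each $\epsilon>0$, this gives $\mathcal H_B(G)\succeq-\epsilon I$ with a probability that tends to one uniformly in $B$.

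Hence $\psi_B(G):=\max_{\|M\|\le1}J_G(M,B)$ has median at most $\epsilon r$ for large $d$. It is $b_0\sqrt{mr}$-Lipschitz in $G$, so (T1) gives
$$\Pr\big(\psi_B(G)>2\epsilon r\big)\le e^{-c\epsilon^2dr}.$$
The admissible tuples $B$ have an $\epsilon$-net in operator norm of size at most $(1+2b_0/\epsilon)^{mr^2}$. Since $r^2=o(dr)$, a union bound controls the whole net. When all $\|G_e\|\le3$, moving $B$ to a nearest net point changes $\psi_B$ by at most $C\epsilon r$. As $\epsilon$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** *Part 1.* By Proposition 2, it suffices to treat a fixed $A$ with $\|T_A\|\le\theta<1$.

Let $\mathbb E_0$ denote expectation under $D=G$. Let $\mathcal L_\Delta$ be the likelihood ratio given $\Delta$, and put $\mathcal L=\mathbb E_\Delta\mathcal L_\Delta$. For two frames with $O=\Delta^\top\Delta'$, a Gaussian integral gives
$$\mathbb E_0[\mathcal L_\Delta\mathcal L_{\Delta'}]=\exp\big(\tfrac d2\langle O,T_AO\rangle\big)\le\exp\big(\tfrac{\theta d}2\|O\|_F^2\big).$$

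Set $\eta=(1-\theta)/4$ and $\mathcal Z=\mathbb E_{\Delta,\Delta'}[\mathcal L_\Delta\mathcal L_{\Delta'}e^{\eta d\|O\|_F^2}]$. The quantity $\|\mathbb E[P\mid D]\|_F^2$ is the mean of $\|O\|_F^2$ over two independent posterior draws. By Jensen's inequality and $\mathbb E\log\mathcal L\ge0$,
$$\eta d\,\mathbb E\|\mathbb E[P\mid D]\|_F^2\le\mathbb E\log\frac{\mathcal Z}{\mathcal L^2}\le\log\mathbb E\frac{\mathcal Z}{\mathcal L}=\log\mathbb E_0\mathcal Z\le\log\mathbb E_{\Delta,\Delta'}\,e^{(1+\theta)d\|O\|_F^2/4}.$$

To bound the last term, write a standard Gaussian $d\times r$ matrix in polar form, $g=\Delta'(g^\top g)^{1/2}$. The two factors are independent. Moreover, $\mathbb E(g^\top g)^{1/2}=\chi I$ with $\chi\ge\sqrt d-\sqrt r$, by Gordon's bound on the smallest singular value. Conditional Jensen gives
$$\mathbb E\,e^{t\|O\|_F^2}\le\mathbb E\,e^{t\|\Delta^\top g\|_F^2/\chi^2}=(1-2t/\chi^2)^{-r^2/2}.$$
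For $t=(1+\theta)d/4$, we have $2t/\chi^2\to(1+\theta)/2<1$. Hence $\mathbb E\|\mathbb E[P\mid D]\|_F^2\le C_\theta r^2/d$, and the Bayes error is at least $1-C_\theta r/d$.

*Part 2.* We first construct a point where $J_D$ is of order $r$. Choose $t$ with $t\varrho_{\rm stat}>1>t^2\varrho_{\rm stat}$. Let $\nu$ be the measure with moments $\sigma_N$. It gives positive mass to $(1/t,\infty)$, so some real polynomial $f$ satisfies $\int(tx-1)f^2d\nu=3\eta>0$.

The symmetric matrix $\Xi=f(T_A)(I)$ has bounded norm w.h.p., and
$$t\langle\Xi,T_A\Xi\rangle-\|\Xi\|_F^2=3\eta r+o_P(r).$$

Put $B=tA$ and $S=\sum_eB_e^2$. For a constant $\ell$ to be chosen, define
$$M_j=\sum_{|w|=j}\mathsf U_w(G)\,\Delta\,\Xi\,w(B)^\top,\qquad M=\sum_{j=0}^{\ell}M_j .$$
By (2), $\sum_eG_eM_jB_e=M_{j+1}+M_{j-1}S$, with $M_{-1}=0$. The sum telescopes:
$$M+MS-\sum_eG_eMB_e=M_0-M_{\ell+1}+M_\ell S .$$

Lemma 1 and orthonormality of the $\mathsf U_w$ give $M_i^\top M_j\approx0$ for $i\ne j$, and $\Delta^\top M\approx\Xi$. They also give
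$$\|M_\ell\|_F^2=t^{2\ell}\,\mathrm{Tr}\big(\Xi^2T_A^\ell(I)\big)+o_P(r)\le\|\Xi\|^2\,(t^2\|T_A\|)^\ell\,r+o_P(r).$$
By Proposition 2, we can fix $\ell$ so that $\langle M_\ell,M_\ell S\rangle\le\eta r$ w.h.p. The difference between $J_D$ and $J_G$ is
$$J_D(M,B)-J_G(M,B)=\sum_e\mathrm{Tr}(M^\top\Delta A_e\Delta^\top MB_e).\tag{4}$$
Combining these facts, w.h.p.,
$$J_D(M,B)=t\langle\Xi,T_A\Xi\rangle-\|\Xi\|_F^2-\langle M_\ell,M_\ell S\rangle+o_P(r)\ge\eta r .$$

The matrix $M$ has bounded norm w.h.p., and $J_D$ is homogeneous of degree two in $M$. Rescaling shows that the value of (1) is at least $2c_1r$ for some $c_1>0$.

Now take $(\hat M,\hat B)$ from Proposition 3. Lemma 2 gives $J_G(\hat M,\hat B)\le c_1r$ w.h.p. Identity (4) holds for every $(M,B)$, so
$$c_1r\le\sum_e\|A_e\|\|\hat B_e\|\,\|\Delta^\top\hat M\|_F^2\le C\|\Delta^\top\hat V\|_F^2 .$$
Finally, $\|\Delta^\top\hat V\|_F^2\ge cr$ implies $\|c\hat V\hat V^\top-P\|_F^2\le(1-c^2)r$. The normalized loss is always bounded, so weak recovery follows. ∎

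The low-degree bound rests on the next lemma. Write $\omega_v=\mathrm{Tr}\,v(A)$, with $\omega_\emptyset=r$.

**Lemma 3.** *For each $\rho>\varrho_{\rm comp}$ there are $c,C>0$ such that the following holds for large $r$. If $n_0\ge0$, $n_1,\dots,n_j\ge1$ and $N=\sum_in_i\le cr$, then*
$$\Big(\sum_{|v_0|=n_0,\dots,|v_j|=n_j}\kappa(\omega_{v_0},\dots,\omega_{v_j})^2\Big)^{1/2}\le r\,\rho^{N/2}\,\frac{(CN^2/r)^j}{j!}.$$

**Proof.** Let $\delta\ge1$ bound the degrees of the $p_e$. Call the $N$ letter positions *slots*, and view the cumulant as a function of their letters $(e_1,\dots,e_N)\in[m]^N$. Apply (T5) to the Gaussian matrices $\Gamma$.

Each edge of the tree removes one occurrence of some $\Gamma_l$ from each of two traces and joins those traces. The rule is
$$\mathrm{Tr}(\Gamma_lS)\,\mathrm{Tr}(\Gamma_lS')\ \longmapsto\ r^{-1}\big(\mathrm{Tr}(SS')+\mathrm{Tr}(SS'^\top)\big).$$
An occurrence is specified by a slot, its letter $e$, a monomial of $p_e$, and a position in that monomial. There are at most $CN$ such choices. A term of the expansion is an unordered set of $j$ disjoint pairs of occurrences, each with one of two gluings. There are therefore at most $(CN)^{2j}/j!$ terms.

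Fix a term and the interpolation variables $u$. The term prescribes the letters of at most $2j$ slots and leaves $N'\ge N-2j$ slots untouched. Since the edges form a tree, all traces merge into one. The term thus equals $r^{-j}$, times a coefficient of size at most $C^j$, times $\mathbb E_u\mathrm{Tr}\,\Pi$.

The product $\Pi$ contains one factor $A^{(i)}_{e}$ for each untouched slot, and at most $2j\delta$ factors $\Gamma_l^{(i)}$. Superscripts indicate the copies in (T5). The order of the factors does not depend on the untouched letters. Transposition only changes this order, because every factor is symmetric.

Use an independent copy of the whole Gaussian family to write
$$(\mathbb E_u\mathrm{Tr}\,\Pi)^2=\mathbb E\,\mathrm{Tr}(\Pi\otimes\Pi').$$
Summing over the letter of an untouched slot turns its factor into $\sum_eA_e^{(i)}\otimes A_e'^{(i)}$, which has the law of $K$.

Bound the resulting trace by $r^2$ times the product of operator norms. There are at most $N+4j\delta\le(1+4\delta)N$ norms in this product. For small $c$, Hölder's inequality, Proposition 2 and (T1) bound its expectation by
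$$r^2\rho^{N'}3^{4j\delta}\le r^2\rho^NC^j .$$
Each term therefore has $\ell^2$ norm at most $r\rho^{N/2}(C/r)^j$. Minkowski's inequality over the terms and over $u$ finishes the proof. ∎

**Proof of Theorem 2.** *Part 1.* Let $F$ have degree at most $L=\lfloor cr\rfloor$. We prove
$$\big(\mathbb E\,\mathrm{Tr}(PF)\big)^2\le C\,\frac{r^2}d\,\mathbb E\|F\|_F^2 .\tag{5}$$
Completing the square then gives $\mathbb E\|F-P\|_F^2\ge r-Cr^2/d$.

*Step 1: reduce to trace polynomials.* Replace $F(D)$ by the average of $Q^\top F(QDQ^\top)Q$ over orthogonal $Q$. This preserves the left side of (5) and does not increase the right side. Once $F$ is equivariant, neither side depends on $\Delta$. We may therefore take $D_e=(A_e\oplus0)+G_e$.

The map $\tilde F(x)=\mathbb EF(x+G)$ is equivariant and has degree at most $L$. By the first fundamental theorem for the orthogonal group [22], such a map is a linear combination of words times products of traces of words:
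$$\tilde F(x)=\sum_wh_w\big((\mathrm{Tr}\,v(x))_{v\neq\emptyset}\big)\,w(x).$$
The $h_w$ are polynomials, and every resulting monomial has degree at most $L$ in $x$. Consequently,
$$\mathbb E\,\mathrm{Tr}(PF(D))=\sum_w\mathbb E[h_w(\omega)\,\omega_w].\tag{6}$$

*Step 2: project onto the block without signal.* Let $G_{22}$ be the tuple of lower right $k\times k$ blocks of $G$, where $k=d-r$. Define $\Phi(G_{22})=\mathbb E[F(D)_{22}\mid G_{22}]$. Then $\mathbb E\|F\|_F^2\ge\mathbb E\|\Phi\|_F^2$.

Traces add over direct sums. For tuples $x$ of symmetric $k\times k$ matrices, this gives
$$\tilde\Phi(x):=\mathbb E\Phi(x+G_{22})=\mathbb E\tilde F(A\oplus x)_{22}=\sum_w\bar h_w\big((\mathrm{Tr}\,v(x))_v\big)\,w(x),$$
where $\bar h_w(t)=\mathbb Eh_w(t+\omega)$.

For any polynomial $h$, the number $\mathbb E[h(\omega)\omega_w]$ is obtained from $\bar h$ by the linear substitution
$$t_{v_1}\cdots t_{v_j}\ \longmapsto\ \kappa(\omega_w,\omega_{v_1},\dots,\omega_{v_j}).\tag{7}$$
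To check this, take $h(t)=e^{\langle y,t\rangle}$ as a formal series in $y$. Then $\bar h(t)=e^{\langle y,t\rangle}\,\mathbb Ee^{\langle y,\omega\rangle}$. By the definition of cumulants, (7) sends $e^{\langle y,t\rangle}$ to $\mathbb E[\omega_we^{\langle y,\omega\rangle}]/\mathbb Ee^{\langle y,\omega\rangle}$, as required.

*Step 3: bound the norm from below.* Encode a monomial of degree $N$ as follows. Take $N$ slots with letters $\mathbf v=(e_1,\dots,e_N)\in[m]^N$. Give each slot two index positions, and add two positions for the output row and column. For a perfect matching $\pi$ of these $2N+2$ positions, set
$$\mathcal D_{\mathbf v,\pi}(x)_{i_0i_0'}=\sum_{i_1,i_1',\dots,i_N,i_N'}\delta_\pi(\mathbf i)\prod_{l=1}^N(x_{e_l})_{i_li_l'},$$
where $\delta_\pi(\mathbf i)$ indicates that matched indices are equal.

The matching traces one path and some number $j$ of cycles through the slots. Thus $\mathcal D_{\mathbf v,\pi}(x)=w(x)\prod_{l=1}^j\mathrm{Tr}\,v_l(x)$ for some words $w,v_1,\dots,v_j$. Let $\kappa(\mathbf v,\pi)$ be the corresponding cumulant in (7).

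Permuting the slots, or swapping the two positions of a slot, changes neither $\mathcal D_{\mathbf v,\pi}$ nor $\kappa(\mathbf v,\pi)$. Spread the coefficient of each monomial of each $\bar h_w$ uniformly over its orbit under these operations. By (6) and (7), we obtain invariant coefficients $\alpha$ with
$$\tilde\Phi=\sum_{N\le L}\sum_{\mathbf v,\pi}\alpha(\mathbf v,\pi)\mathcal D_{\mathbf v,\pi},\qquad \mathbb E\,\mathrm{Tr}(PF)=\sum_{N\le L}\sum_{\mathbf v,\pi}\alpha(\mathbf v,\pi)\kappa(\mathbf v,\pi).$$

The Taylor coefficients of $\tilde\Phi$ are the Hermite coefficients of $\Phi$. Each matrix in $G_{22}$ can be written as $(g+g^\top)/\sqrt{2d}$ with $g$ standard Gaussian. Since the coefficient tensors are symmetric, Hermite orthogonality gives
$$\mathbb E\|\Phi\|_F^2=\sum_{N\le L}N!\Big(\frac2d\Big)^N\sum_{\mathbf v}\sum_{\mathbf i\in[k]^{2N+2}}\Big(\sum_\pi\alpha(\mathbf v,\pi)\delta_\pi(\mathbf i)\Big)^2 .$$

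Keep only those $\mathbf i$ in which $N+1$ distinct values each occur twice. Each such $\mathbf i$ is compatible with exactly one matching, and each matching has at least $(k-L)^{N+1}$ of them. Hence
$$\mathbb E\|F\|_F^2\ge\sum_{N\le L}N!\Big(\frac2d\Big)^N(k-L)^{N+1}\sum_{\mathbf v,\pi}\alpha(\mathbf v,\pi)^2 .$$
By Cauchy–Schwarz,
$$\big(\mathbb E\,\mathrm{Tr}(PF)\big)^2\le\frac{\mathbb E\|F\|_F^2}{k-L}\sum_{N\le L}\Big(\frac d{k-L}\Big)^N\frac1{2^NN!}\sum_{\mathbf v,\pi}\kappa(\mathbf v,\pi)^2 .\tag{8}$$

*Step 4: sum the cumulants.* A set of $l$ slots can be arranged as the path in $2^ll!$ ways, and as a single cycle in $2^ll!/(2l)$ ways. The number of matchings with $j$ cycles is therefore
$$\frac{2^NN!}{j!}\sum_{\substack{n_1,\dots,n_j\ge1\\n_1+\dots+n_j\le N}}\prod_{l=1}^j\frac1{2n_l}\le2^NN!\,\frac{N^j}{j!}.$$

Fix $\rho\in(\varrho_{\rm comp},1)$. Lemma 3 and the inequality $\sum_jx^j/j!^3\le\exp(3x^{1/3})$ give
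$$\frac1{2^NN!}\sum_{\mathbf v,\pi}\kappa(\mathbf v,\pi)^2\le r^2\rho^N\sum_j\frac{(CN^5/r^2)^j}{j!^3}\le r^2\Big(\rho\,e^{C'(L/r)^{2/3}}\Big)^N .$$
We have $d/(k-L)\to1$. For small enough $c$, the sum in (8) is thus at most $r^2$ times a convergent geometric series. This proves (5).

*Part 2.* Since $\varrho_{\rm comp}>1$, every sufficiently large even $N$ satisfies $\sqrt{\mu_N}>2(N+4)$. Some net point $z^\star$ then has
$$\sum_wz^\star_w\,\varphi(w(a))\ge\sqrt{\mu_N}/2>N+4 .$$
By Lemma 1 and (T2), $\mathrm{Tr}(PH_{z^\star}(D))\ge(N+3)r$ w.h.p. Since $F\succeq H_{z^\star}(D)-(N+2)I$, we get $\mathrm{Tr}(PF)\ge r$.

By (T2) and (T4), w.h.p. $\|H_z(G)\|<N+2$ for every net point. By Lemma 1, $H_z(D)-H_z(G)$ has rank at most $2Nm^Nr$. Hence $H_z(D)$ has at most that many eigenvalues above $N+2$. Its norm is bounded w.h.p., so $\|F\|_F\le C\sqrt r$.

With $c=1/C$, the matrix $\hat P=c\sqrt r\,F/\|F\|_F$ satisfies $\|\hat P-P\|_F^2\le(1-c^2)r$ w.h.p. Its normalized loss is always bounded, which proves weak recovery. ∎

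### C.5 Proofs in Section 5

**Proof of Theorem 3.** *Part 1.* If the $a_e$ commute, then $\mathsf T^N1=(\sum_ea_e^2)^N$, so $\varrho_{\rm stat}=\|\sum_ea_e^2\|$. Let $\Omega\subset\mathbb R^m$ be their joint spectrum. Then
$$\|\mathsf K\|=\max_{x,y\in\Omega}|\langle x,y\rangle|=\max_{x\in\Omega}\|x\|^2=\Big\|\sum_ea_e^2\Big\|.$$

*Part 2.* Let $h=(s_1^2+s_2^2)^{1/2}$. For unit vectors $\psi$, we have $\sum_e\|l_e\psi\|^2=2$ and $\sum_e\|l_e^*\psi\|^2\le1$. Hence $h\succeq\sqrt2-1$, and we may define
$$a_e=h^{-1/2}s_eh^{-1/2},\qquad e=1,2 .$$
These elements satisfy $\mathsf Th=h$, and they are norm limits of real self-adjoint polynomials. By (3) with $y=h$, the approximating polynomials have $\liminf\varrho_{\rm stat}\ge1$. Their $\varrho_{\rm comp}$ tends to $\|\mathsf K\|$. It remains to show that $\|\mathsf K\|<1$.

Put $x_e=s_eh^{-1}$ and $\nabla=h\otimes h^{-1}$. Since $\sum_ex_e^*x_e=1$, the operator
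$$\mathsf K':=\nabla^{-1/2}\mathsf K\nabla^{1/2}=\sum_ex_e^*\otimes x_e$$
is a contraction. As $\mathsf K$ is self-adjoint and similar to $\mathsf K'$, we get $\|\mathsf K\|\le1$.

Suppose equality holds. The moments of $\mathsf K$ are nonnegative, so $1$ is in its spectrum. Thus $\mathsf K$ has a nonzero fixed vector in some representation of the spatial tensor product $C^*(s)\otimes C^*(s)$.

If $\mathsf K\xi=\xi$, then $\mathsf K'$ fixes $\nabla^{-1/2}\xi$. A contraction and its adjoint have the same fixed vectors, which gives $\mathsf K\nabla^{-1}\xi=\nabla^{-1}\xi$. The fixed space of $\mathsf K$ is therefore invariant under $\nabla^{-1}$.

Take approximate eigenvectors of $\nabla^{-1}$ in that space, and pass to the GNS representation of a limit of their vector states. This produces a unit vector $\eta$ and a number $t>0$ with $\mathsf K\eta=\eta$ and $\nabla\eta=t\eta$. Then $\mathsf K'\eta=\eta$, so
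$$\sum_e\|(x_e\otimes1-1\otimes x_e)\eta\|^2=2-2\,\mathrm{Re}\langle\eta,\mathsf K'\eta\rangle=0 .$$
For $\zeta=(h^{-1}\otimes1)\eta\ne0$, this says that $(s_e\otimes1)\zeta=t\,(1\otimes s_e)\zeta$.

Let $f(x)=\exp(2\pi iF_{\rm sc}(x))$, where $F_{\rm sc}$ is the semicircle distribution function. The elements $u_e=f(s_e)$ are free Haar unitaries. The last identity shows that each unitary $g_e=f(s_e/t)^*\otimes u_e$ fixes $\zeta$. Hence $\|\sum_e(g_e+g_e^*)\|=4$.

By Fell's absorption principle, this norm equals that of the adjacency operator of the $4$-regular tree. Kesten's formula gives $2\sqrt3<4$, a contradiction.

*Part 3.* By homogeneity, take $\lambda=1$. The number $\varphi(w(s))$ counts the noncrossing pairings that join equal letters of $w$. Summing over words gives a factor $m$ for each loop. Thus $\mu_{2N}$ is the meander polynomial and $\sigma_N$ is the semi-meander polynomial.

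We first bound $\bar R(m)$ from below. Identify $y$ with $y\mathbf e_\emptyset$. Then $\mathsf T\mathbf e_\emptyset=m\mathbf e_\emptyset+\sum_e\mathbf e_{ee}$. For $|w|\ge2$, the vector $\mathsf T\mathbf e_w$ is the sum of:

- the vectors $\mathbf e_{ewe}$, for $e\in[m]$;
- the two one-step cyclic rotations of $w$;
- the word $w$ with its end letters removed, if those letters agree.

Normalize the orthogonal vectors $\mathbf e_\emptyset$, $\sum_e\mathbf e_{ee}$ and $\sum_{e,f}(\mathbf e_{eeff}+\mathbf e_{effe})$. The compression of $\mathsf T$ to their span is
$$\begin{pmatrix}m&\sqrt m&0\\ \sqrt m&2&\sqrt{(m+1)/2}\\0&\sqrt{(m+1)/2}&2\end{pmatrix}.$$
By (3), its top eigenvalue is at most $\bar R(m)$. The characteristic polynomial of the upper left $2\times2$ block equals $-1$ at $m+1$, so $\bar R(m)>m+1$. For $m=4$, the test vector $(12,9,4)$ gives $\bar R(4)>5.459$.

We now bound $R(m)$ from above. Write
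$$\mathsf K=\mathsf C+\mathsf C^*+\mathsf W,\qquad \mathsf C=\sum_el_e\otimes l_e,\qquad \mathsf W=\sum_e(l_e\otimes l_e^*+l_e^*\otimes l_e).$$
Direct multiplication gives $\mathsf C^*\mathsf C=m$ and $\mathsf C^*\mathsf W\mathsf C=\mathsf W$. Also $\|\mathsf W\|\le2$, since $\sum_el_e\otimes l_e^*$ is a partial isometry. In particular, $R(m)\le2\sqrt m+2$.

The projection $\mathsf E=\mathsf C\mathsf C^*/m$ satisfies $\|\mathsf E\mathsf W\mathsf E\|\le2/m$. Since $\mathsf C=\mathsf E\mathsf C$, Young's inequality gives $\mathsf C+\mathsf C^*\preceq m/2+2\mathsf E$.

Let $x=1+\sqrt{5+4/m}$, so that $x^2-4=2(x+2/m)$. From $\|\mathsf W\|\le2$ we get $(x-\mathsf W)^{-1}\preceq(x+\mathsf W)/(x^2-4)$. Hence $\|\mathsf E(x-\mathsf W)^{-1}\mathsf E\|\le1/2$, which is equivalent to $\mathsf W+2\mathsf E\preceq x$. As $R(m)$ is the top of the spectrum of $\mathsf K$,
$$R(m)\le\frac m2+1+\sqrt{5+\frac4m}.$$
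For $m\ge5$, this is less than $m+1<\bar R(m)$. For $m=4$, it equals $3+\sqrt6<5.450<\bar R(4)$. ∎
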